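\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Td}{\mathbb{T}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dt}{\Delta t}
\newcommand{\eps}{\varepsilon}
\newcommand{\B}{\mathcal{B}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\oo}{\mathcal{O}}

\title{Unconditional Stability and High Order Convergence of Meshfree Dynamic Programming for Smooth Stochastic Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study dynamic programming for periodic stochastic control problems when the value function is rebuilt at every step by Mat\'ern or thin-plate spline interpolation on scattered points. The scheme is not monotone, and the diffusion may be both controlled and degenerate. We assume that the coefficients are smooth, the value function is $C^4$ in space, and the Hamiltonian has a unique, interior, nondegenerate minimizer. For a kernel of integer Sobolev order $m>d/2+4$, we prove that the scheme is stable in $H^m$ and has uniform error $\oo(\Dt+h^{m-d/2}\min\{h^{-4},\Dt^{-1/2}\})$. This holds for arbitrary points, with no relation between the small time step $\Dt$ and the small fill distance $h$. The feedback controls also converge. With a limiter and extrapolation, one algorithm attains any prescribed order in $h$ under these assumptions and converges to the viscosity solution for all periodic Lipschitz data. In contrast, a second order moving least squares approximation can diverge exponentially.
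\end{abstract}

\textbf{keywords:} stochastic optimal control, Hamilton--Jacobi--Bellman equations, meshfree approximation, radial basis functions, non-monotone schemes

\section{Introduction}

Many numerical methods for stochastic optimal control march backward in time. At each step, a conditional expectation is computed by quadrature at finitely many points, and a function on the state space is rebuilt from those values. Radial basis function (RBF) interpolation is attractive for this reconstruction, because it needs no mesh and can have any order of accuracy.

Sun and Bao \cite{SB} combined the Euler scheme, Gauss--Hermite quadrature and meshfree approximation to solve the adjoint equation of a problem with deterministic controls. Their experiments favor RBF interpolation over tensor grids. Their error bound $\oo(\Dt+h^2/\Dt)$, however, assumes that the cardinal functions are nonnegative and sum to at most one. For a differentiable interpolant this would force the gradient to vanish at every node, since each cardinal function would have an extremum there. The stability of accurate RBF interpolation is therefore left open.

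The same obstacle appears elsewhere. Junge and Schreiber \cite{JS} saw value iteration with RBF interpolation converge in most of their experiments, but turned to Shepard's method because interpolation is expansive in the maximum norm; see also \cite{AOS}. For linear transport, Hangelbroek, Rieger and Wright \cite{HRW} note that the kernel schemes of \cite{SW} have no stability guarantee. They construct a different operator with Lebesgue constant close to one, and require $h\lesssim\Dt$.

For Hamilton--Jacobi--Bellman (HJB) equations, the standard theory rests on monotonicity \cite{BS,CF,DJ}. Truncated interpolation \cite{Warin} and filtered schemes \cite{BPR} converge, with global error bounds inherited from a monotone scheme. High order bounds are known for discontinuous Galerkin methods under uniform ellipticity and a Cordes condition \cite{SS}. Nakano has analyzed kernel methods under conditions that tie the time step to the points \cite{N17}, and through space-time residual minimization with an imposed bound on the native space norm \cite{N26}.

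In this work we prove that plain RBF interpolation is stable in the nonlinear Bellman recursion. We keep the three numerical ingredients of \cite{SB}, but treat feedback controls, which may enter a degenerate diffusion. The state space is the torus. We call a problem \emph{regular} if its coefficients are smooth, its value function $V$ is $C^4$ in space, and its Hamiltonian has a unique, interior, nondegenerate minimizer along $V$. For kernels of integer order $m>d/2+4$, and for small $h$ and $\Dt$, we obtain the following results.
\begin{enumerate}
\item For regular problems the numerical solution is bounded in $H^m$, and its uniform error is $\oo(\Dt+\Er)$, where
\begin{equation}\label{Edef}
\Er=h^{m-d/2}\min\{h^{-4},\Dt^{-1/2}\}.
\end{equation}
The points may cluster arbitrarily, and $h$ and $\Dt$ are independent (Theorem \ref{main}).
\item For regular problems the computed feedback has uniform error $\oo(\Dt+\Er^{1/2})$, and its cost exceeds the optimal cost by $\oo(\Dt^2+\Er)$ (Theorem \ref{control}).
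\item A limited and extrapolated version converges to $V$ for all Lipschitz data. With $m$ and the extrapolation order large enough, it has any prescribed order in $h$ on regular problems (Theorem \ref{safe}).
\end{enumerate}
To our knowledge, these are the first unconditional high order error bounds for a non-monotone scheme for degenerate fully nonlinear HJB equations. Regularity excludes kinks and active control constraints, and for such problems we prove only the convergence of the limited scheme. The constants depend on $d$, and we do not claim that the exponents in \eqref{Edef} are sharp.

The difficulty is that the Bellman operator is nonexpansive in $L^\infty$, whereas interpolation is nonexpansive in a Sobolev norm. The latter property has been used for spline collocation by Arnold and Wendland \cite{AW} and for Hermite methods by Goodrich, Hagstrom and Lorenz \cite{GHL}. The closest precedent is Takemura's analysis \cite{Tak} of spline semi-Lagrangian schemes for one-dimensional conservation laws, which assumes that $\Dt$ is bounded below by a power of $h$. Our proof has two new steps. The first is an $H^m$ estimate for the Bellman operator with growth factor $1+C\Dt$, although the minimizing control is two derivatives less regular than the value function. The second is that the \emph{accumulated} interpolation error vanishes at the nodes and is bounded in $H^{m-2}$, which removes all coupling between $h$ and $\Dt$.

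The paper proceeds as follows. Section \ref{Problem} states the control problem and Section \ref{Algorithm} describes the algorithms. Section \ref{Analysis} contains the error analysis. Section \ref{Examples} gives three classes of regular problems and the counterexample for moving least squares.

\section{The dynamic programming method for optimal control}\label{Problem}

Let $\Td=\R^d/\Z^d$, let $W$ be a Brownian motion in $\R^{d_2}$, and let $A\subset\R^{d_1}$ be compact and nonempty. For a progressively measurable control $a_s\in A$, the state and the value function are
\[
dx_s=b(x_s,a_s)\,ds+\sigma(x_s,a_s)\,dW_s,\qquad
V(t,x)=\inf_{a}\E\Big[\int_t^Tf(x_s,a_s)\,ds+g(x_T)\,\Big|\,x_t=x\Big].
\]
Throughout, $b,\sigma,f$ are continuous on $\Td\times A$ and Lipschitz in $x$ uniformly in $a$, and $g$ is Lipschitz. Write
\[
\LL^av=b(x,a)\cdot\nabla v+\tfrac12\operatorname{tr}\big(\sigma\sigma^{\top}(x,a)D^2v\big),\qquad
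G_0[v](x,a)=f(x,a)+\LL^av(x).
\]
Then $V$ is the unique continuous viscosity solution \cite{FS} of
\begin{equation}\label{hjb}
\partial_tV+H_0[V(t)]=0,\qquad V(T)=g,\qquad\text{where } H_0[v](x)=\min_{a\in A}G_0[v](x,a).
\end{equation}

\begin{definition}
The problem is regular if the following conditions hold.
\begin{enumerate}
\item[(R1)] $b,\sigma,f$ are $C^\infty$ on a neighborhood of $\Td\times A$, and $g$ is $C^\infty$.
\item[(R2)] $V\in C([0,T];C^4(\Td))$, and $V$ solves \eqref{hjb} classically.
\item[(R3)] For each $(t,x)\in[0,T]\times\Td$, the function $G_0[V(t)](x,\cdot)$ has a unique minimizer $a^*(t,x)$ on $A$. It lies in the interior of $A$, and the Hessian in $a$ is positive definite there.
\end{enumerate}
\end{definition}

No lower bound on $\sigma\sigma^\top$ is assumed.

\section{Numerical algorithm for the dynamic programming method}\label{Algorithm}

\subsection{Temporal discretization}

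Let $\Dt=T/N$, $t_n=n\Dt$ and $\eps=\sqrt{\Dt}$. We describe the quadrature rule by a random vector $\xi\in\R^{d_2}$ that takes finitely many values, has the same law as $-\xi$, and has identity covariance. Examples are the tensor Gauss--Hermite rules with at least two points per direction, and the uniform law on the $2d_2$ points $\pm\sqrt{d_2}\,e_i$. With $\eta=\sigma(x,a)\xi+\eps b(x,a)$, the Bellman operator is
\[
\B v(x)=\min_{a\in A}\big\{\Dt\,f(x,a)+\E\,v(x+\eps\eta)\big\}.
\]
It is monotone and commutes with the addition of constants, so
\begin{equation}\label{nonexp}
\|\B v-\B w\|_\infty\le\|v-w\|_\infty .
\end{equation}
Let $\bar V_n=\B^{N-n}g$ be the semi-discrete solution. Under the standing Lipschitz assumptions, the convergence theorem for monotone schemes \cite{BS} (see also \cite{CF,DJ}) gives
\begin{equation}\label{bsconv}
\max_n\|\bar V_n-V(t_n)\|_\infty\to0\qquad\text{as }\Dt\to0 .
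\end{equation}

\subsection{Meshfree approximation}

Let $X=\{x_1,\dots,x_M\}\subset\Td$ be any set of distinct points, with fill distance $h=\sup_x\min_j|x-x_j|$. Fix an integer $m>d/2+4$ and numbers $\gamma_0,\dots,\gamma_{m-1}\ge0$, $\gamma_m>0$. Set
\[
[v]^2=\sum_{k=0}^m\gamma_k\|D^kv\|_{L^2}^2,
\]
where $D^kv$ is the full tensor of derivatives with its Euclidean norm. The interpolant $I_hv$ is the function in $H^m(\Td)$ that agrees with $v$ on $X$ and minimizes $[\,\cdot\,]$.

This is RBF interpolation in its variational form \cite{Wen}. If $\gamma_0>0$, then
\[
I_hv=\sum_jc_jK(\cdot-x_j),\qquad K(x)=\sum_{\omega\in\Z^d}\frac{e^{2\pi i\omega\cdot x}}{\sum_k\gamma_k|2\pi\omega|^{2k}} .
\]
If $\gamma_0=0$, one omits $\omega=0$, adds a constant to the interpolant and imposes $\sum_jc_j=0$. The choice $\gamma_k=\binom mk\ell^{2k}$ gives the periodic Mat\'ern kernel with length scale $\ell$. The choice $[v]=\|D^mv\|_{L^2}$ gives periodic thin-plate splines.

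\subsection{Fully discretized schemes}

\noindent\textbf{Algorithm 1 (dynamic programming using RBF).} Set
\begin{equation}\label{scheme}
U_N=I_hg,\qquad U_n=I_h\B U_{n+1},\quad n=N-1,\dots,0 .
\end{equation}
The feedback $\alpha_n(x)$ on $[t_n,t_{n+1})$ is a minimizer in the definition of $\B U_{n+1}(x)$. Each step needs one minimization per node and one linear solve with a fixed matrix.

\medskip
The second algorithm adds a limiter, in the spirit of \cite{Warin,BPR}. Define the Shepard approximation and the limited interpolant by
\[
Sv(x)=\frac{\sum_j(2h-|x-x_j|)_+\,v(x_j)}{\sum_j(2h-|x-x_j|)_+},\qquad
\tilde I_hv=\operatorname{median}\{Sv-h^{3/4},\ I_hv,\ Sv+h^{3/4}\}.
\]

\noindent\textbf{Algorithm 2 (limited and extrapolated version).} Fix an integer $L\ge1$.
\begin{enumerate}
\item For $i=1,\dots,L$, run \eqref{scheme} with $\tilde I_h$ in place of $I_h$ and with $N=i\lceil h^{-1/2}\rceil$. Call the result at time zero $\tilde U_0^{i}$.
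\item Return $\hat U=\sum_{i=1}^L\beta_i\tilde U_0^{i}$, where $\beta_i=(-1)^{L-i}i^L/(i!\,(L-i)!)$.
\end{enumerate}
These are the Richardson weights: $\sum_i\beta_i=1$, and $\sum_i\beta_ii^{-l}=0$ for $1\le l<L$.

\section{Error analysis for the algorithm}\label{Analysis}

We first collect properties of the interpolant, then estimate the Bellman operator, and finally combine the two. Constants $C$ may depend on the control problem, the law of $\xi$, $m$ and the $\gamma_k$. They never depend on $X$, $\Dt$ or $n$. The problem is assumed regular throughout this section, except in part 1 of Theorem \ref{safe}.

\subsection{Estimation for meshfree approximation}

The following facts are standard \cite{Wen,NWW}.

\begin{lemma}\label{interp}
For $v\in H^m(\Td)$,
\begin{equation}\label{pyth}
\|v\|_{H^m}\le C\big([v]+\min|v|\big),\qquad [v]^2=[I_hv]^2+[v-I_hv]^2 .
\end{equation}
If $s,j$ are nonnegative integers with $s>j+d/2$, $h$ is small, and $v\in H^s(\Td)$ vanishes on $X$, then
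\begin{equation}\label{zeros}
\|v\|_{C^j}\le Ch^{s-j-d/2}\|v\|_{H^s}.
\end{equation}
\end{lemma}

\begin{proof}
Fourier series give $\|v-\int v\|_{H^m}\le C[v]$. The Sobolev embedding then gives $|\int v|\le\min|v|+C[v]$, which proves the first inequality. In particular, $[\,\cdot\,]$ is a Hilbert norm on the functions that vanish on $X$. Hence $I_hv$ is well defined and is orthogonal to those functions, which proves the identity.

Let $Q$ be the closed unit ball. There are $\theta\in(0,1)$ and $C$ such that $\|z\|_{C^j(Q)}\le C\|D^sz\|_{L^2(Q)}$ whenever the zeros of $z$ are $\theta$-dense in $Q$. Otherwise there would be $z_i$ with $1/i$-dense zeros, $\|z_i\|_{C^j}=1$ and $\|D^sz_i\|_{L^2}\to0$. By compact embedding, a subsequence would converge in $C^j$ to a function of norm one that vanishes everywhere. The nodes in any ball of radius $2h/\theta$ are $2h$-dense in that ball, so rescaling proves \eqref{zeros}.
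\end{proof}

\subsection{Estimation for the Bellman operator}

Since $\E\xi=0$, Taylor's formula gives $\B v=v+\Dt\,H_\eps[v]$, where $H_\eps[v]=\min_{a\in A}G_\eps[v]$ and
\begin{align}
G_\eps[v](x,a)&=f+\eps^{-2}\big(\E\,v(x+\eps\eta)-v(x)\big)\label{G1}\\
&=f+b\cdot\nabla v(x)+\int_0^1(1-s)\,\E\,D^2v(x+s\eps\eta)[\eta,\eta]\,ds .\label{G2}
\end{align}
At $\eps=0$, formula \eqref{G2} agrees with the earlier definition of $G_0$. It also shows that, for $0\le\eps\le1$,
\begin{equation}\label{Hlip}
\|H_\eps[v]-H_\eps[w]\|_\infty\le C\|v-w\|_{C^2}.
\end{equation}
The next lemma shows that the first two derivatives in $a$ cost no additional derivative of $v$.

\begin{lemma}\label{structure}
Let $0\le\eps\le1$.
\begin{enumerate}
\item $D_x^pD_a^r(G_\eps[v]-f)$ is a finite sum of terms
\[
\int_{[0,1]}\E\big[c(x,a,\xi,s,\eps)\,\partial^\beta v(x+s\eps\eta)\big]\,\nu(ds),\qquad|\beta|\le p+\max(r,2).
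\]
The smooth coefficients $c$ and the probability measures $\nu$ do not depend on $v$, and $\nu$ does not depend on $\eps$.
\item $|D_a^r(G_\eps[v]-G_0[v])|\le C\eps^2\|v\|_{C^4}$ for $r=0,1$, and $|D_a^2(G_\eps[v]-G_0[v])|\le C\eps\|v\|_{C^3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $p=r=0$, part 1 is \eqref{G2}. For $r\ge1$, differentiate \eqref{G1} $r$ times in $a$. This produces terms $\eps^{i-2}\E[c\,D^iv(x+\eps\eta)]$ with $2\le i\le r$, and the term
\[
\eps^{-1}\E[\nabla v(x+\eps\eta)\cdot D_a^r\eta]
=D_a^rb\cdot\nabla v(x)+\int_0^1\E\,D^2v(x+s\eps\eta)[\eta,D_a^r\eta]\,ds .
\]
Each derivative in $x$ then raises $|\beta|$ by at most one. The formulas extend to $\eps=0$ by continuity.

For part 2 with $r=0$, expand $v(x+\eps\eta)$ to third order. For $r=1$, expand $\nabla v(x+\eps\eta)$ to second order in $\eps^{-1}\E[\nabla v(x+\eps\eta)\cdot D_a\eta]$. In both cases the terms of order $\eps^{-1}$ and $\eps$ vanish, because the odd moments of $\xi$ vanish. For $r=2$, every term in part 1 has $|\beta|\le2$, so it is Lipschitz in $\eps$ with constant $C\|v\|_{C^3}$.
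\end{proof}

\begin{lemma}\label{minimizer}
There are $\delta,\eps_0,\lambda>0$ with the following property. Suppose that $0\le\eps\le\eps_0$ and $\|v-V(t)\|_{C^4}<\delta$ for some $t$. Then $G_\eps[v](x,\cdot)$ has a unique minimizer $\alpha(x)$ on $A$. It is interior, and
\[
D_a^2G_\eps[v](x,\alpha(x))\ge\lambda I,\qquad\|\alpha\|_{C^2}\le C,\qquad
\|\alpha-a^*(t)\|_\infty\le C\big(\eps^2+\|v-V(t)\|_{C^2}\big).
\]
\end{lemma}

\begin{proof}
By uniqueness and compactness, $a^*$ is continuous. Hence there are $r_0,\lambda,c_0>0$, independent of $(t,x)$, with three properties. The closed ball of radius $r_0$ about $a^*(t,x)$ lies in the interior of $A$. On this ball $D_a^2G_0[V(t)]\ge2\lambda I$. Outside the open ball, $G_0[V(t)]$ exceeds its minimum by at least $c_0$.

By Lemma \ref{structure}, $G_\eps[v]-G_0[V(t)]$ and its first two derivatives in $a$ are $\oo(\eps_0+\delta)$. For small $\eps_0$ and $\delta$, all minimizers of $G_\eps[v](x,\cdot)$ therefore lie in the open ball, where its Hessian is at least $\lambda I$. This gives uniqueness, and
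\[
\lambda|\alpha-a^*|\le|D_aG_\eps[v](x,a^*)|\le C(\eps^2+\|v-V(t)\|_{C^2}).
\]
By part 1 of Lemma \ref{structure}, $D_aG_\eps[v]$ is bounded in $C^2$ jointly in $(x,a)$. The implicit function theorem gives $\|\alpha\|_{C^2}\le C$.
\end{proof}

We call $v$ \emph{admissible} if $\|v-V(t)\|_{C^4}<\delta$ for some $t$. The next estimate is the core of the paper. Its constant does not depend on $\|v\|_{H^m}$.

\begin{theorem}\label{energy}
For small $\Dt$ and every admissible $v\in H^m(\Td)$,
\[
[\B v]\le(1+C\Dt)[v]+C\Dt,\qquad\|H_\eps[v]\|_{H^{m-2}}\le C(1+[v]).
\]
\end{theorem}

\begin{proof}
Since $H^m\subset C^4$, mollification, \eqref{Hlip} and weak lower semicontinuity reduce the proof to smooth $v$. Then the minimizer $\alpha$ is smooth. Put $\mu=m-4$ and $\Lambda=1+\|v\|_{H^m}$. Admissible functions are uniformly bounded, so \eqref{pyth} gives $\Lambda\le C(1+[v])$. Write
\[
G^{p,r}(x)=(D_x^pD_a^rG_\eps[v])(x,\alpha(x)),\qquad H=H_\eps[v]=G^{0,0},\qquad
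\Psi_s(x)=x+s\eps\,\eta(x,\alpha(x),\xi).
\]
Because $\|\alpha\|_{C^2}\le C$, the maps $\Psi_s$, $0\le s\le1$, are diffeomorphisms of $\Td$ with Jacobian in $[1/2,2]$ when $\eps$ is small.

\medskip\noindent\emph{Step 1: counting derivatives.}
For $0\le w\le\mu$, say that a function $\phi$ has \emph{weight} $w$ if
\[
\|\phi\|_{L^{2\mu/w}}\le C\Lambda^{w/\mu}.
\]
Thus weight $0$ means bounded, and weight $\mu$ means $\|\phi\|_{L^2}\le C\Lambda$. A function of weight $w$ also has every larger weight. By H\"older's inequality, weights add under products as long as their sum is at most $\mu$. Composition with $\Psi_s$ preserves weights.

The Gagliardo--Nirenberg inequality \cite{Nir}
\[
\|D^iz\|_{L^{2\mu/i}}\le C\|z\|_\infty^{1-i/\mu}\|z\|_{H^\mu}^{i/\mu},\qquad0\le i\le\mu,
\]
applied to $z=D^4v$, shows that $D^kv$ has weight $(k-4)_+$ for $k\le m$. By Lemma \ref{structure},
\begin{equation}\label{Gweight}
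G^{p,r}\ \text{has weight}\ (p+\max(r,2)-4)_+\qquad\text{if }p+\max(r,2)\le m .
\end{equation}
For positive integers $j_1,\dots,j_r$, let $q$ be the number of indices with $j_i\ge2$. We shall use the identity
\begin{equation}\label{count}
\sum_i(j_i-2)_+=\sum_ij_i-r-q .
\end{equation}

\medskip\noindent\emph{Step 2: derivatives of the minimizer.}
We claim that $D^j\alpha$ has weight $(j-2)_+$ for $1\le j\le m-2$, and that
\begin{equation}\label{topalpha}
D^{m-1}\alpha+(G^{0,2})^{-1}G^{m-1,1}\quad\text{has weight }\mu .
\end{equation}
Differentiate the identity $G^{0,1}=0$ a total of $j$ times, where $j\le m-1$. This expresses $G^{0,2}D^j\alpha+G^{j,1}$ as a linear combination of terms
\[
G^{p,r+1}[D^{j_1}\alpha,\dots,D^{j_r}\alpha],\qquad r\ge1,\quad p+r\ge2,\quad p+\sum_ij_i=j .
\]
Here $1\le j_i<j$ and $p+r+1\le m$. By induction on $j$, \eqref{Gweight} and \eqref{count}, such a term has weight $(p+r-3)_++j-p-r-q$. If $p+r\ge3$, this equals $j-3-q$. If $p+r=2$, it equals $j-2-q$, and $q\ge1$ unless $j=2$.

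Every such term therefore has weight $(j-3)_+$. The matrix $(G^{0,2})^{-1}$ is bounded, and $G^{j,1}$ has weight $(j-2)_+$ for $j\le m-2$. Both claims follow.

\medskip\noindent\emph{Step 3: derivatives of the minimum.}
Since $G^{0,1}=0$, we have $DH=G^{1,0}$. For $k\le m$, it follows that $D^kH-G^{k,0}$ is a sum of terms
\[
G^{p,r}[D^{j_1}\alpha,\dots,D^{j_r}\alpha],\qquad p\ge1,\quad r\ge1,\quad p+\sum_ij_i=k .
\]
If $r\ge2$, then $j_i\le m-2$, and the weight is $(p+r-4)_++k-p-r-q$. This equals $k-4-q$ if $p+r\ge4$. If $p+r=3$, it equals $k-3-q$, and $q\ge1$ unless $k=3$. In both cases the weight is at most $\mu$.

If $r=1$, the count is $(p-2)_++(j_1-2)_+$. This equals $k-4$ if $p,j_1\ge2$, and $(k-3)_+$ otherwise. So all terms have weight $\mu$, except for those of the forms $G^{m-1,1}[D\alpha]$ and $G^{1,1}[D^{m-1}\alpha]$, which occur only for $k=m$. Since $D\alpha$ and $G^{1,1}$ are bounded, \eqref{topalpha} yields
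\begin{equation}\label{DH}
D^kH=G^{k,0}+P_k(x)\,G^{m-1,1}+\oo_{L^2}(\Lambda),\qquad0\le k\le m .
\end{equation}
Here $P_m(x)$ is a uniformly bounded linear map, $P_k=0$ for $k<m$, and $\oo_{L^2}(\Lambda)$ denotes a function with $L^2$ norm at most $C\Lambda$. For $k\le m-2$, the term $G^{k,0}$ has weight $\mu$. This proves the second assertion of the theorem.

\medskip\noindent\emph{Step 4: the leading terms.}
Let $\Phi=\Psi_1$ and $Y_i=(D^iv)\circ\Phi$. Apply the chain rule to \eqref{G1} with $a$ fixed, and then set $a=\alpha(x)$. The coefficients of the $Y_i$ are polynomials in $\eps$. Since $\eps\eta=\eps\sigma\xi+\eps^2b$, their terms of degree one are linear in $\xi$. Hence
\begin{align*}
D^kv+\eps^2G^{k,0}&=\E Y_k+\eps\sum_{i\le k}\E[Q_{k,i}Y_i]+\eps^2\oo_{L^2}(\Lambda),\\
\eps^2G^{m-1,1}&=\eps\sum_{i\le m}\E[Q'_iY_i]+\eps^2\oo_{L^2}(\Lambda),
\end{align*}
where $Q_{k,i}(x,\xi)$ and $Q_i'(x,\xi)$ are uniformly bounded linear maps with mean zero. If $Q$ is one of these maps and $i<m$, then
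\[
\E[QY_i]=\E\big[Q(Y_i-D^iv)\big]=\eps\int_0^1\E\big[Q\,\big((D^{i+1}v\circ\Psi_s)[\eta]\big)\big]\,ds=\eps\,\oo_{L^2}(\Lambda).
\]
Combining these formulas with \eqref{DH} and $\B v=v+\eps^2H$, we obtain
\begin{equation}\label{normal}
D^k\B v=\E\big[(I+\eps Q_k)Y_k\big]+\eps^2\oo_{L^2}(\Lambda),\qquad0\le k\le m,
\end{equation}
where $|Q_k(x,\xi)|\le C$ and $\E Q_k=0$.

\medskip\noindent\emph{Step 5: cancellation of the terms of order $\eps$.}
Fix $x$ and a deterministic unit tensor $z$. Since $\E Q_k=0$, we have $\E|z+\eps Q_k^\top z|^2\le1+C\eps^2$. The Cauchy--Schwarz inequality and a supremum over $z$ give
\begin{equation}\label{cs}
\big|\E[(I+\eps Q_k)Y_k]\big|^2\le(1+C\eps^2)\,\E|Y_k|^2 .
\end{equation}
Next, $\bar\sigma(x)=\sigma(x,\alpha(x))$ is bounded in $C^2$. For $y=\Phi(x)$ we have $|y-x|\le C\eps$, and so
\[
\frac1{\det D\Phi(x)}=1-\eps\operatorname{div}(\bar\sigma\xi)(x)+\oo(\eps^2)
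=1-\eps\operatorname{div}(\bar\sigma\xi)(y)+\oo(\eps^2).
\]
Change variables for each value of $\xi$, and then average with $y$ fixed. The term of order $\eps$ has mean zero, so
\begin{equation}\label{jac}
\int\E|Y_k|^2\,dx\le(1+C\eps^2)\|D^kv\|_{L^2}^2 .
\end{equation}
By \eqref{normal}--\eqref{jac}, $\|D^k\B v\|_{L^2}\le(1+C\Dt)\|D^kv\|_{L^2}+C\Dt\,\Lambda$ for all $k\le m$. Taking the weighted Euclidean norm over $k$ proves the first assertion.
\end{proof}

\subsection{Convergence analysis for the value function}

\begin{lemma}\label{time}
$\max_n\|\bar V_n-V(t_n)\|_\infty\le C\Dt$.
\end{lemma}

\begin{proof}
By Lemma \ref{minimizer} with $\eps=0$, the function $\partial_tV=-G_0[V(t)](\cdot,a^*(t,\cdot))$ is bounded in $C^2$. Thus $\|V(t)-V(s)\|_{C^2}\le C|t-s|$. By \eqref{Hlip} and part 2 of Lemma \ref{structure},
\[
\B V(t_{n+1})-V(t_n)=\int_{t_n}^{t_{n+1}}\big(H_\eps[V(t_{n+1})]-H_0[V(s)]\big)\,ds=\oo(\Dt^2).
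\]
Now sum over the steps, using \eqref{nonexp}.
\end{proof}

To include stability with respect to perturbations, we analyze the recursion
\begin{equation}\label{pert}
U_N=I_hg,\qquad U_n=I_h\B U_{n+1}+\Dt\,\rho_n,\qquad\|\rho_n\|_{H^m}\le\vartheta .
\end{equation}
Algorithm 1 is the case $\vartheta=0$.

\begin{theorem}\label{main}
Let the problem be regular and let $m>d/2+4$. There are $c,C>0$ such that, for every point set $X$ and every $N$ with $\max\{h,\Dt,\vartheta\}\le c$, the solution of \eqref{pert} satisfies, for all $n$,
\begin{align}
\|U_n\|_{H^m}&\le C,\label{res1}\\
\|U_n-\bar V_n\|_\infty&\le C(\Er+\vartheta),\label{res2}\\
\|U_n-V(t_n)\|_\infty&\le C(\Dt+\Er+\vartheta),\label{res3}
\end{align}
where $\Er=h^{m-d/2}\min\{h^{-4},\Dt^{-1/2}\}$. Moreover, $\|U_n-V(t_n)\|_{C^4}<\delta$.
\end{theorem}

\begin{proof}
We use backward induction. Suppose that $\|U_i-V(t_i)\|_{C^4}<\delta$ for $n<i\le N$, an empty assumption if $n=N$. All constants below are independent of $n$ and of $c$, provided $c$ is small.

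\medskip\noindent\emph{Step 1: stability.}
By \eqref{pyth} and Theorem \ref{energy}, $[U_N]\le[g]$ and
\[
[U_i]\le(1+C\Dt)[U_{i+1}]+C\Dt,\qquad n\le i<N .
\]
Hence $[U_i]\le C$. Also $U_N(x_1)=g(x_1)$, and $|U_i(x_1)|\le\|U_{i+1}\|_\infty+C\Dt\le C$ for $n\le i<N$. By \eqref{pyth}, there is a constant $\Lambda_*$ such that $\|U_i\|_{H^m}\le\Lambda_*$ for $n\le i\le N$.

\medskip\noindent\emph{Step 2: the individual interpolation errors.}
Let $r_N=g-I_hg$ and $r_i=\B U_{i+1}-I_h\B U_{i+1}$. These functions vanish on $X$. By \eqref{pyth}, Theorem \ref{energy} and Step 1,
\[
[r_i]^2=[\B U_{i+1}]^2-[U_i-\Dt\,\rho_i]^2\le[U_{i+1}]^2-[U_i]^2+C\Dt,\qquad n\le i<N .
\]
Summing, and using $[r_N]\le[g]$, we get $\sum_{i=n}^N\|r_i\|_{H^m}^2\le C$. Since $U_i=\B U_{i+1}-r_i+\Dt\,\rho_i$, estimates \eqref{nonexp} and \eqref{zeros} and the Cauchy--Schwarz inequality give
\begin{equation}\label{first}
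\|U_n-\bar V_n\|_\infty\le\sum_{i=n}^N\|r_i\|_\infty+C\vartheta\le Ch^{m-d/2}\Dt^{-1/2}+C\vartheta .
\end{equation}

\medskip\noindent\emph{Step 3: the accumulated interpolation error.}
For $n\le i\le N$, put $R_i=\sum_{l=i}^Nr_l$ and $Z_i=U_i+R_i$. Then $Z_N=g$ and
\begin{equation}\label{Z}
Z_i=Z_{i+1}+\Dt\,H_\eps[U_{i+1}]+\Dt\,\rho_i .
\end{equation}
The second estimate of Theorem \ref{energy} gives $\|Z_i\|_{H^{m-2}}\le C$. Therefore $R_i=Z_i-U_i$ is bounded in $H^{m-2}$, however many steps have been taken. It also vanishes on $X$, so \eqref{zeros} gives
\[
\|R_i\|_{C^2}\le Ch^{m-4-d/2}.
\]
By \eqref{Z} and \eqref{Hlip},
\[
\|Z_i-\B Z_{i+1}\|_\infty\le\Dt\,\|H_\eps[U_{i+1}]-H_\eps[Z_{i+1}]\|_\infty+C\Dt\,\vartheta\le C\Dt\,(h^{m-4-d/2}+\vartheta).
\]
Summing with \eqref{nonexp}, we find
\begin{equation}\label{second}
\|U_n-\bar V_n\|_\infty\le\|R_n\|_\infty+\|Z_n-\bar V_n\|_\infty\le C(h^{m-4-d/2}+\vartheta).
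\end{equation}
Estimates \eqref{first} and \eqref{second} and Lemma \ref{time} prove \eqref{res2} and \eqref{res3} at the index $n$.

\medskip\noindent\emph{Step 4: closing the induction.}
The set $\{v-V(t):\|v\|_{H^m}\le\Lambda_*,\ 0\le t\le T\}$ is compact in $C^4$, by (R2) and because $m>d/2+4$. Hence there is $\delta'>0$ such that each element $e$ of this set with $\|e\|_\infty\le\delta'$ has $\|e\|_{C^4}<\delta$. Since $\Er\le h^{m-4-d/2}$, we can choose $c$, independently of $n$, so that the right side of \eqref{res3} is at most $\delta'$. Then $\|U_n-V(t_n)\|_{C^4}<\delta$, and the induction continues.
\end{proof}

\begin{remark}
If $h=\oo(M^{-1/d})$, an error $\oo(\Dt)$ is reached with $M\sim\Dt^{-3d/(2m-d)}$ points. The bound $\Dt+h^2/\Dt$ requires $M\sim\Dt^{-d}$.
\end{remark}

\begin{remark}
The minimal distance $q_X$ between nodes matters only for inexact nodal values. Nodal errors of size $e$ can be interpolated by disjoint bump functions with total $H^m$ norm at most $Ceq_X^{-m}$. By \eqref{pyth}, they are covered by \eqref{pert} with $\vartheta=Ceq_X^{-m}/\Dt$.
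\end{remark}

\subsection{Convergence analysis for the optimal control}

We need an expansion of the temporal error. The argument is of the classical type found in \cite{Strang,TT,GK}.

\begin{lemma}\label{expansion}
$V$ and $a^*$ are $C^\infty$ on $[0,T]\times\Td$. There are smooth functions $V^{(1)},V^{(2)},\dots$, independent of $\Dt$, such that for every $L\ge1$ and all small $\Dt$,
\[
\max_n\Big\|\bar V_n-V(t_n)-\sum_{l=1}^{L-1}\Dt^{\,l}\,V^{(l)}(t_n)\Big\|_\infty\le C_L\Dt^L .
\]
\end{lemma}

\begin{proof}
Theorem \ref{main} holds for every large $m$. Letting $h,\Dt\to0$ with $\vartheta=0$ shows that $V(t)$ is bounded in every $H^m$. Hence $V\in C([0,T];C^k)$ for all $k$. By (R3) and the implicit function theorem, the minimizer and the minimum in \eqref{hjb} are smooth functions of $(x,\nabla V,D^2V)$ near the values taken by the solution. The equation then gives smoothness in $t$.

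Suppose that $V^{(1)},\dots,V^{(L-1)}$ have been chosen and vanish at $t=T$. Extend them and $V$ smoothly to negative times, and put
\[
Z=V+\sum_{l=1}^{L-1}\eps^{2l}V^{(l)},\qquad
F(t,x,\eps)=\int_0^1\partial_tZ(t-s\eps^2,x)\,ds+H_\eps[Z(t)](x).
\]
Then $\B Z(t)-Z(t-\Dt)=\Dt\,F$. Formula \eqref{G2} also defines $G_\eps$ for $\eps<0$, and $G_{-\eps}=G_\eps$ by the symmetry of $\xi$. By Lemma \ref{minimizer} and the implicit function theorem, $F$ is smooth and even in $\eps$ for small $|\eps|$.

We show by induction that the $V^{(l)}$ can be chosen so that $F=\oo(\eps^{2L})$. For $L=1$, this follows from \eqref{hjb} and evenness. If it holds for $L$, then $F=\eps^{2L}\phi(t,x)+\oo(\eps^{2L+2})$ with $\phi$ smooth. Let
\[
(\partial_t+\LL^{a^*})V^{(L)}=-\phi,\qquad V^{(L)}(T)=0 .
\]
This linear problem has a smooth solution, by the Feynman--Kac formula and the smoothness of stochastic flows with smooth coefficients \cite{Kun}. No ellipticity is needed for this.

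Adding $\eps^{2L}V^{(L)}$ to $Z$ changes $G_\eps[Z]$ by $\eps^{2L}\LL^aV^{(L)}+\oo(\eps^{2L+2})$. The change in the minimum lies between the values of this perturbation at the old and the new minimizer. Both minimizers are $a^*+\oo(\eps^2)$, by Lemma \ref{minimizer}. Thus $F$ changes by $-\eps^{2L}\phi+\oo(\eps^{2L+2})$, which completes the induction. Since $Z(T)=g$, summing the residuals with \eqref{nonexp} proves the estimate.
\end{proof}

\begin{theorem}\label{control}
Let the problem be regular, let $m>d/2+4$, and let $h$ and $\Dt$ be small. Then Algorithm 1 satisfies, for $n<N$ and $t\in[t_n,t_{n+1}]$,
\[
\|U_n-V(t_n)\|_{C^2}+\|\alpha_n-a^*(t)\|_\infty\le C(\Dt+\Er^{1/2}).
\]
Let $J(x)$ be the cost of the continuous time system started from $x$ at time zero and driven by the feedback $\alpha_n(x_t)$ on $[t_n,t_{n+1})$. Then
\[
0\le J(x)-V(0,x)\le C(\Dt^2+\Er).
\]
\end{theorem}

\begin{proof}
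Let $e=U_n-V(t_n)-\Dt\,V^{(1)}(t_n)$, where $0\le n\le N$. By Theorem \ref{main} and Lemma \ref{expansion}, $\|e\|_\infty\le C(\Dt^2+\Er)$ and $\|e\|_{C^4}\le C$. The interpolation inequality $\|e\|_{C^2}^2\le C\|e\|_\infty\|e\|_{C^4}$ gives the bound for $U_n$. The bound for $\alpha_n$ follows from Lemma \ref{minimizer} with $v=U_{n+1}$, since $a^*$ is Lipschitz in $t$.

Each $\alpha_n$ is Lipschitz, so the closed loop equation has a strong solution. It\^o's formula and \eqref{hjb} give
\[
J(x)-V(0,x)=\sum_n\E\int_{t_n}^{t_{n+1}}\Big(G_0[V(t)](x_t,\alpha_n(x_t))-G_0[V(t)](x_t,a^*(t,x_t))\Big)\,dt .
\]
Because $a^*$ is an interior minimizer, the integrand lies between $0$ and $C|\alpha_n-a^*|^2$.
\end{proof}

\begin{remark}
Along an optimal trajectory, the adjoint processes of the maximum principle are $p=\nabla V$ and $q=D^2V\,\sigma(\cdot,a^*)$, up to the sign convention \cite{YZ}. Thus $\nabla U_n$ and $D^2U_n\,\sigma(\cdot,\alpha_n)$ approximate these two fields uniformly, with error $\oo(\Dt+\Er^{1/2})$.
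\end{remark}

\subsection{Convergence analysis for the limited scheme}

\begin{theorem}\label{safe}
Let $m>d/2+4$ and $L\ge1$, and let $\hat U$ be the output of Algorithm 2 on an arbitrary point set.
\begin{enumerate}
\item Under the standing Lipschitz assumptions alone, $\|\hat U-V(0)\|_\infty\to0$ as $h\to0$.
\item If the problem is regular and $h$ is small, the limiter is never active, and
\[
\|\hat U-V(0)\|_\infty\le C_L\big(h^{L/2}+h^{m-d/2-1/4}\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\E\xi=0$, for each $a$ we have
\[
\E|x+\eps\eta(x,a,\xi)-y-\eps\eta(y,a,\xi)|^2\le(1+C\Dt)|x-y|^2 .
\]
Hence $\operatorname{Lip}(\B v)\le(1+C\Dt)\operatorname{Lip}(v)+C\Dt$, and $\operatorname{Lip}(\bar V_n)\le C$. The operator $S$ is nonexpansive in $L^\infty$, and $\|Sv-v\|_\infty\le2h\operatorname{Lip}(v)$. The limited iterates $\tilde U_n$ therefore satisfy
\[
\|\tilde U_n-\bar V_n\|_\infty\le\|\tilde U_{n+1}-\bar V_{n+1}\|_\infty+Ch+h^{3/4},
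\]
and the error at $n=N$ is at most $Ch+h^{3/4}$. Each run has $\oo(h^{-1/2})$ steps, so $\|\tilde U_0-\bar V_0\|_\infty=\oo(h^{1/4})$. Part 1 follows from \eqref{bsconv} and $\sum_i\beta_i=1$.

In the regular case, \eqref{res1} gives $\|U_n-SU_n\|_\infty\le Ch<h^{3/4}$ for the iterates of Algorithm 1. Since $SU_N=Sg$ and $SU_n=S\B U_{n+1}$, backward induction shows that $\tilde U_n=U_n$. Now apply \eqref{res2}, where $\Er\le C_Lh^{m-d/2-1/4}$, together with Lemma \ref{expansion}. The weights $\beta_i$ cancel the terms containing $V^{(1)},\dots,V^{(L-1)}$, which proves part 2.
\end{proof}

\section{Examples}\label{Examples}

\subsection{Regular problems}

\noindent\textbf{Case 1: degenerate diffusion, any horizon.}
Let $b_0,\sigma,f_0,g$ be arbitrary smooth functions of $x$, and take $b=b_0+\sigma a$ and $f=f_0+|a|^2/2$. If $y$ is the uncontrolled diffusion, the logarithmic transformation \cite{FS} gives
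\[
V(t,x)=-\log\E\Big[\exp\Big(-g(y_T)-\int_t^Tf_0(y_s)\,ds\Big)\,\Big|\,y_t=x\Big],\qquad a^*=-\sigma^\top\nabla V .
\]
These functions are smooth for any rank of $\sigma$. The problem is regular when $A$ is a sufficiently large ball.

\medskip\noindent\textbf{Case 2: controlled diffusion, any horizon.}
Take finitely many smooth triples $(b_i,\sigma_i,f_i)$ with uniformly elliptic generators $\LL_i$. For a probability vector $a$ and a constant $\kappa>0$, let
\[
b=\sum_ia_ib_i,\qquad\sigma=\Big(\sum_ia_i\sigma_i\sigma_i^\top\Big)^{1/2},\qquad f=\sum_ia_i(f_i+\kappa\log a_i).
\]
The HJB equation of this entropy regularized problem is
\[
\partial_tV-\kappa\log\sum_i\exp\big(-(\LL_iV+f_i)/\kappa\big)=0 .
\]
It is smooth, concave and uniformly parabolic, so its solution is smooth by the Evans--Krylov and Schauder theories \cite{Kry}. The minimizer is a Gibbs vector whose entries are bounded away from zero. The problem is regular with $A=\{a:a_i\ge c_1,\ \sum_ia_i=1\}$, written in affine coordinates, for small $c_1>0$.

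\medskip\noindent\textbf{Case 3: controlled and degenerate diffusion, short horizon.}
Assume (R1), and assume (R3) with $g$ in place of $V(t)$. Then the problem is regular for small $T$.

Indeed, Lemma \ref{minimizer} and Theorem \ref{energy} use only that $t\mapsto V(t)$ is a continuous curve in $C^4$ satisfying (R3). They therefore apply to the constant curve $g$. For $T\le1$, as long as the preceding iterates are admissible, we obtain $\|\bar V_n\|_{H^m}\le C$ and $\|\bar V_n-g\|_\infty\le CT$. For small $T$, the compactness argument in Theorem \ref{main} keeps all $\bar V_n$ within $\delta/2$ of $g$ in $C^4$. By \eqref{bsconv} and the $H^m$ bound, $V\in C([0,T];C^4)$ and the convergence holds in $C^4$. Passing to the limit in $\bar V_n=g+\Dt\sum_{i>n}H_\eps[\bar V_i]$ gives (R2), and Lemma \ref{minimizer} gives (R3).

\subsection{Divergence of moving least squares}

Accuracy and a bounded Lebesgue constant do not imply stability. Take $d=1$, $T=1$, $b=0$, $\sigma=1$, $f=a^2$, $A=[-1,1]$ and $\xi=\pm1$. Then \eqref{hjb} is the heat equation, and the problem is regular for every smooth $g$.

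For a positive multiple $k$ of $12$, let $N=k^2$ and $\ell=(k^2+5k/12)^{-1}$. Then $1/\ell$ is an integer and $\eps=(k+5/12)\ell$. Take the nodes $i\ell$ and $(i+1/6)\ell$. They are quasi-uniform and satisfy $h\sim\Dt$, which is the regime used in \cite{SB}.

Replace $I_h$ by linear moving least squares, with any weight that is positive exactly at distances below $13\ell/24$. Every window contains at least two nodes, and the fitted line is a convex combination of the lines through pairs of data points in the window. The approximation therefore has a bounded Lebesgue constant and error $\oo(h^2)$ on $C^2$ functions.

\begin{theorem}
For this scheme there is $g\in C^\infty(\mathbb T^1)$ such that the nodal values after $N$ steps have maximum norm at least $2^{N/2}$ for infinitely many $N$.
\end{theorem}

\begin{proof}
Measure length in units of $\ell$. Let $z$ equal $0$ at the nodes $i$ and $1$ at the nodes $i+1/6$. Modulo one, the quadrature points of the node $0$ are $5/12$ and $7/12$, and those of the node $1/6$ are $7/12$ and $-1/4$.

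The windows at $5/12$ and $-1/4$ contain only the nodes $0$ and $1/6$, so the fitted values of $z$ are $5/2$ and $-3/2$. The window at $7/12$ contains only $1/6$ and $1$, so the fitted value is $1/2$. One step thus maps $z$ to $3/2-2z$. Constants are preserved, and hence $z-1/2$ is an eigenvector with eigenvalue $-2$.

Let $P_Ng$ be the nodal vector after $N$ steps. Suppose that $2^{-N/2}\|P_Ng\|_\infty$ is bounded for each smooth $g$. The uniform boundedness principle in $C^\infty$ then gives $s$ and $C$ such that $\|P_Ng\|_\infty\le C2^{N/2}\|g\|_{C^s}$ for all $g$ and $N$. But $z-1/2$ is the restriction of a smooth function with $C^s$ norm $\oo(N^s)$, and its image has norm $2^{N-1}$. This is a contradiction.
\end{proof}

The adjoint scheme of \cite{SB} reduces to this recursion when $b=0$, $\sigma=1$ and the running cost does not depend on the state. So the positivity assumption made there cannot simply be dropped for moving least squares. On the same nodes, RBF interpolation converges by Theorem \ref{main}.

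\begin{thebibliography}{99}
\bibitem{AOS} A. Alla, H. Oliveira and G. Santin, HJB-RBF based approach for the control of PDEs, arXiv:2108.02987.
\bibitem{AW} D. N. Arnold and W. L. Wendland, On the asymptotic convergence of collocation methods, Math. Comp. 41 (1983).
\bibitem{BS} G. Barles and P. E. Souganidis, Convergence of approximation schemes for fully nonlinear second order equations, Asymptotic Anal. 4 (1991).
\bibitem{BPR} O. Bokanowski, A. Picarelli and C. Reisinger, High-order filtered schemes for time-dependent second order HJB equations, arXiv:1611.04939.
\bibitem{CF} F. Camilli and M. Falcone, An approximation scheme for the optimal control of diffusion processes, RAIRO Mod\'el. Math. Anal. Num\'er. 29 (1995).
\bibitem{DJ} K. Debrabant and E. R. Jakobsen, Semi-Lagrangian schemes for linear and fully non-linear diffusion equations, Math. Comp. 82 (2013).
\bibitem{FS} W. H. Fleming and H. M. Soner, \emph{Controlled Markov Processes and Viscosity Solutions}, 2nd ed., Springer, 2006.
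\bibitem{GHL} J. Goodrich, T. Hagstrom and J. Lorenz, Hermite methods for hyperbolic initial-boundary value problems, Math. Comp. 75 (2006).
\bibitem{GK} I. Gy\"ongy and N. Krylov, Accelerated finite difference schemes for second order degenerate elliptic and parabolic problems in the whole space, arXiv:0905.3299.
\bibitem{HRW} T. Hangelbroek, C. Rieger and G. B. Wright, A semi-Lagrangian scheme on embedded manifolds using generalized local polynomial reproductions, arXiv:2508.10344.
\bibitem{JS} O. Junge and A. Schreiber, Dynamic programming using radial basis functions, arXiv:1405.4002.
\bibitem{Kry} N. V. Krylov, \emph{Nonlinear Elliptic and Parabolic Equations of the Second Order}, Reidel, 1987.
\bibitem{Kun} H. Kunita, \emph{Stochastic Flows and Stochastic Differential Equations}, Cambridge University Press, 1990.
\bibitem{N17} Y. Nakano, Convergence of meshfree collocation methods for fully nonlinear parabolic equations, Numer. Math. 136 (2017).
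\bibitem{N26} Y. Nakano, Convergence of kernel and neural-network methods for Hamilton--Jacobi--Bellman equations on unbounded domains, arXiv:2610.09299.
\bibitem{NWW} F. J. Narcowich, J. D. Ward and H. Wendland, Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting, Math. Comp. 74 (2005).
\bibitem{Nir} L. Nirenberg, On elliptic partial differential equations, Ann. Scuola Norm. Sup. Pisa 13 (1959).
\bibitem{SW} V. Shankar and G. B. Wright, Mesh-free semi-Lagrangian methods for transport on a sphere using radial basis functions, arXiv:1804.01609.
\bibitem{SS} I. Smears and E. S\"uli, Discontinuous Galerkin finite element methods for time-dependent Hamilton--Jacobi--Bellman equations with Cordes coefficients, Numer. Math. 133 (2016).
\bibitem{Strang} G. Strang, Accurate partial difference methods II. Non-linear problems, Numer. Math. 6 (1964).
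\bibitem{SB} H. Sun and F. Bao, Meshfree approximation for stochastic optimal control problems, arXiv:2104.09997.
\bibitem{Tak} H. Takemura, Error estimates for semi-Lagrangian schemes with higher-order interpolation for conservation laws with dispersive terms, arXiv:2512.02390.
\bibitem{TT} D. Talay and L. Tubaro, Expansion of the global error for numerical schemes solving stochastic differential equations, Stochastic Anal. Appl. 8 (1990).
\bibitem{Warin} X. Warin, Some non monotone schemes for Hamilton--Jacobi--Bellman equations, arXiv:1312.5052.
\bibitem{Wen} H. Wendland, \emph{Scattered Data Approximation}, Cambridge University Press, 2005.
\bibitem{YZ} J. Yong and X. Y. Zhou, \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}, Springer, 1999.
\end{thebibliography}

\end{document}
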